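# On the Cost of Incentivized Exploration with Noisy External Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chakarov, Cohen and Srebro [2026] gave a two-action instance in which a principal can explore if each agent privately sees the history with probability $1/2$, and cannot if every agent sees it. We keep their rewards and give every agent after the first a private report of the first reward, with independent noise of scale $\eta$. For Gaussian noise, long horizons and $\eta\to0$, the optimal regret against agents who choose undominated actions is $(\Gamma+o(1))(\eta^{-1}\log\eta^{-1})^{2/3}$, with an explicit constant $\Gamma$. The lower bound covers all policies with countably many messages, and three messages suffice to attain it. If the principal sees the reports, the optimal incentive-compatible regret is $\Theta(\eta^{-2/3})$. If it does not, incentive-compatible advice has linear regret for every $\eta$. For noise density proportional to $e^{-|z|^p/p}$ with $p>1$, the same results hold with exponent $p/(p+1)$.

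## 1 Introduction

A recommendation platform learns about an option only when a user agrees to try it. In the model of Kremer, Mansour and Perry [2014], the platform (principal) obtains this agreement by pooling. It recommends a new action both when it knows the action is good and when it wants to find out, and the user (agent) cannot tell the two cases apart.

Chakarov, Cohen and Srebro [2026], henceforth CCS, ask what remains of this idea when agents have **external information**. They replace obedience to incentive-compatible (IC) advice with Pareto-optimal (PO) behavior, under which an agent may take any undominated action. Their two results on private external information concern one pair of actions. If each agent sees the history with probability $1/2$, sublinear PO regret is possible. If every agent sees it, regret is linear.

Their positive result waits for an agent who knows nothing. Such an agent may never come: every commuter has some idea of how slow the usual route is. We ask how far the positive result extends toward the impossibility when all agents after the first are informed, each with a small error.

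On their rewards, with additive noise, we give an asymptotically exact answer. Exploration survives arbitrarily precise reports. Its cost is polynomial in the precision, and the exponent is determined by the tails of the noise.

Here is the intuition for Gaussian noise of standard deviation $\eta$. An agent mostly confuses values of the familiar action that are within about $\eta$ of each other. This suggests spreading exploration from low values to high ones in steps of length $\eta$, which takes about $1/\eta$ rounds.

The principal can do better by working with rare events. Suppose the new action has been tried at one value with probability only $e^{-d^2/2}$. That event is about as likely as a report that errs by $d$ standard deviations. The principal can therefore pool it with a value $\eta d$ away, and pass on a comparable probability of exploration. Crossing all values takes about $1/(\eta d)$ such strides, and raising the probability to one at the end takes about $d^2$ rounds. When reports are private, each stride also loses a factor of about $d$, which takes about $\log d$ rounds to recover. The total is
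$$d^2+\frac{\log d}{\eta d},$$
whose minimum has order $(\eta^{-1}\log\eta^{-1})^{2/3}$. Our main result is that no policy improves on a tuned version of this scheme, even in the leading constant.

### 1.1 Our Contributions

All results concern two actions with uniform and Bernoulli priors, and noise density proportional to $e^{-|z|^p/p}$ for a fixed $p>1$ (Example 2).

- **A sharp lower bound for general policies.** With private reports, countable message sets and small $\eta$, the optimal PO regret is $\Theta(\min\{T,N\})$, where $N=(\eta^{-1}\log\eta^{-1})^{p/(p+1)}$. We find the leading constant for every positive limit of $T/N$ and attain it with three messages (Theorem 2). Every exponent in $(1/2,1)$ occurs.
- **The cost of not seeing the reports.** If the principal sees each report before advising, the optimal IC regret for small $\eta$ is $\Theta(\min\{T,\eta^{-p/(p+1)}\})$ (Theorem 3). For long horizons, two-sided information asymmetry thus costs a factor $\Theta((\log\eta^{-1})^{p/(p+1)})$ more than one-sided asymmetry.
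- **Arbitrarily noisy reports rule out advice.** With private reports, IC advice has linear regret for every $\eta>0$, however large (Theorem 1). The separation of CCS between IC and PO therefore needs no well-informed agent.

**Table 1.** Optimal regret. The last two rows are for Gaussian noise, small $\eta$ and long horizons.

| Result | External information | IC advice | General policy, PO agents |
|---|---|---|---|
| CCS | History, privately, with probability $1/2$ | $\Theta(T)$ | $o(T)$ |
| CCS | History, always | $\Theta(T)$ | $\Theta(T)$ |
| Theorem 3 | Noisy report, observable | $\Theta(\eta^{-2/3})$ | $O(\eta^{-2/3})$ |
| Theorems 1, 2 | Noisy report, private | $\Theta(T)$ | $(\Gamma+o(1))(\eta^{-1}\log\eta^{-1})^{2/3}$ |

### 1.2 Related Work

The closest work is CCS, from which we take the behavioral notions, the rewards, and the distinction between observable and private information. Their external-information theorems separate linear from sublinear regret, and they leave open which information structures allow efficient exploration. We know of no earlier regret rates in terms of the precision of agents' private reports.

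Kremer et al. [2014] and Che and Hörner [2018] initiated the study of exploration through recommendations. Hiding exploration among profitable recommendations, and growing its probability geometrically, are established techniques [Kremer et al., 2014; Cohen and Mansour, 2019; Mansour et al., 2020; Sellke and Slivkins, 2021]. Our "ordinary rounds" apply them separately to each value of the first reward.

Immorlica et al. [2019] compare public and private agent types with finitely many states. Kalvit et al. [2024] handle private types by posterior sampling after a warm start. In both papers a type describes preferences and is not evidence about the state. Bahar et al. [2016, 2019] let agents observe some of their predecessors. A single round of our model is a persuasion problem with a privately informed receiver [Kolotilin et al., 2017; Guo and Shmaya, 2019].

The spread of behavior between states that agents confuse is familiar from infection arguments [Rubinstein, 1989; Carlsson and van Damme, 1993]. Signal tails also govern the speed of social learning without a principal [Hann-Caruthers et al., 2018]. Our exponential barrier is inspired by the geometric-optics treatment of reaction–diffusion fronts [Evans and Souganidis, 1989], where a related $t^{3/2}$ spreading law arises for populations with variable motility [Bouin et al., 2012]. Our proofs do not use results from these papers.

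## 2 From Leaked Histories to Noisy Reports

We start from the instance of CCS (their Example 3 and Section 5.3).

**Example 1.** There are two actions with independent rewards $R_1\sim\mathcal U[0,1]$ and $R_2\sim\mathrm{Bern}(0.4)$, each drawn once. Each agent privately sees the history with probability $1/2$.

Agent 1 plays action 1. If $R_1>0.4$, an informed agent will not be the first to try action 2. An uninformed agent can be persuaded, because the principal may pool any values of $R_1$ for her. The next example has no such agents after round 1.

**Example 2.** Fix $\mu\in(0,1/2)$, $p>1$ and $\eta>0$. The rewards $R_1\sim\mathcal U[0,1]$ and $R_2\sim\mathrm{Bern}(\mu)$ are independent and drawn once. Agent 1 has no external information. Agent $t\ge2$ receives a *report* $f_t$, equal to agent 1's reward plus $\eta Z_t$. The $Z_t$ are independent of each other and of the rewards, with density $\varphi(z)\propto e^{-|z|^p/p}$.

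Agent 1 strictly prefers action 1 under every policy. Hence $f_t=X+\eta Z_t$, where we call $X=R_1$ the *state*. The rest of the paper concerns Example 2.

## 3 Model

**Principal Policies.** In round $t\in[T]$, the principal sends a message $\sigma_t$ from a countable set, according to a publicly known randomized policy $\pi$. Agent $t$ chooses an action $a_t$ as a measurable function of $(\sigma_t,f_t)$, called her *behavior policy*. The principal then observes the action and its reward. An *advice policy* uses only the messages 1 and 2. Our lower bounds allow the principal's history $h_t$ to include its own past messages and coins. Our policies do not need this.

**Information Settings.** In the *private* setting the principal does not see $f_t$. In the *observable* setting it sees $f_t$ before sending $\sigma_t$. Write $\pi^t(\sigma\mid h_t,f)$ for the probability of message $\sigma$. In the private setting this does not depend on $f$.

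**Agent Behavior Policies.** Let $\varphi_\eta(z)=\varphi(z/\eta)/\eta$. For $t\ge2$ and a sequence $\omega$ of behavior policies of the earlier agents, put
$$g_t^\omega(\sigma,f)=\mathbb E^\omega\big[(R_2-X)\,\pi^t(\sigma\mid h_t,f)\,\varphi_\eta(f-X)\big].$$
This is the conditional advantage of action 2 given $(\sigma,f)$, multiplied by the density of $(\sigma,f)$. We omit $\omega$ when it is the actual sequence.

**Definition 1** (PO behavior; CCS, Definition 3). Action 1 is *dominated* at $(\sigma,f)$ if $g_t^\omega(\sigma,f)\ge0$ for every sequence $\omega$ of earlier PO policies, with strict inequality for at least one. Domination of action 2 is defined with the signs reversed. A behavior policy is *PO* if it never selects a dominated action.

We call agents *best-responding* if each plays 2 only where $g_t\ge0$ and plays 1 only where $g_t\le0$. An advice policy is *IC* if obedient agents are best-responding at every report. It is *strongly IC* (SIC) if their preference for the advice is always strict.

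**Regret.** The regret is $\mathbb E\sum_{t\le T}(\max\{R_1,R_2\}-R_{a_t})$. Its supremum over sequences of PO policies is $\mathrm{Reg}^{\rm PO}_T(\pi)$. For an IC advice policy, its value under obedience is $\mathrm{Reg}^{\rm IC}_T(\pi)$.

**Exploration.** Let $E_t$ be the event that action 2 is played before round $t$. On $E_t$ we call the state *explored*. Up to and including the first choice of action 2, all messages and actions are functions of $X$, the noise and the principal's coins. They are therefore independent of $R_2$, a fact we use throughout. Setting $G(x)=\mathbb E(R_2-x)^+=\mu(1-x)$, it gives
$$\text{regret}\ \ge\ \sum_{t=1}^T\ell_t,\qquad \ell_t=\mathbb E\big[G(X)\mathbf 1\{E_{t+1}^c\}\big].\tag{1}$$

Constants $c,C>0$, and those in asymptotic notation, may depend on $\mu$ and $p$. Logarithms are natural.

## 4 Optimal Regret under Noisy Reports

Complete proofs of Theorems 2 and 3 are in the appendices.

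### 4.1 Advice Policies with Private Reports

**Theorem 1.** *In the private setting, for every $\eta>0$, every IC advice policy satisfies $\mathrm{Reg}_T^{\rm IC}\ge\mu(1-\mu)^2T/2$.*

*Proof.* We show by induction that $\mathbb P(E_t,X>\mu)=0$. This holds for $t=2$. Suppose it holds for $t$ and fails for $t+1$. Then $m_0=\mathbb P(\sigma_t=2,E_t^c,X\ge\mu+\gamma)$ is positive for some $\gamma>0$. For $f\ge1$,
$$g_t(2,f)\le\varphi_\eta(f-\mu)-m_0\gamma\,\varphi_\eta(f-\mu-\gamma).$$
Since $p>1$, the right side is negative for all large $f$, which contradicts IC. By (1), the regret is at least $T\int_\mu^1G=\mu(1-\mu)^2T/2$. ∎

### 4.2 General Policies with Private Reports

Put
$$L=\log(1/\eta),\qquad N=(L/\eta)^{p/(p+1)},\qquad \alpha=\frac{p-1}{p+1}.$$
For $x\in(\mu,1)$, define
$$\rho(x)=\frac{G(x)}{x-\mu},\qquad \lambda(x)=\log(1+\rho(x))=\log\frac{(1-\mu)x}{x-\mu},\qquad \kappa(x)=\frac1{\lambda(x)}.$$
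Here $\lambda(x)$ is the exponential rate at which the probability of exploration can grow within state $x$. The optimal stride and exploration time will be described by
$$\delta(x)=\Big[(p-1)(x-\mu)\min\Big\{1,\frac{x\lambda(x)}{(p+1)\mu}\Big\}\Big]^{\frac1{p+1}},\qquad
\tau(x)=\int_\mu^x\Big(\frac{\alpha\kappa(y)}{\delta(y)}+\frac{\kappa'(y)\delta(y)^p}{p}\Big)dy .$$
Finally, for $\theta\in(0,\infty]$, let
$$\Gamma(\theta)=\int_\mu^1G(x)\min\{\theta,\tau(x)\}\,dx.$$
This is positive and finite by Lemma 2.

**Theorem 2.** *In the private setting, fix $\mu$ and $p$, and let $\eta\to0$ with $T/N\to\theta\in(0,\infty]$. Then*
$$\inf_\pi\mathrm{Reg}_T^{\rm PO}(\pi)=(\Gamma(\theta)+o(1))\,N .$$
*The upper bound is attained by policies with three messages that do not depend on $T$. Moreover, for all sufficiently small $\eta$ and all $T\ge1$, the infimum is $\Theta(\min\{T,N\})$.*

The constant in the abstract is $\Gamma=\Gamma(\infty)$. For Gaussian noise and $\mu=0.4$, it is numerically about $0.034$.

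*Proof sketch.* The policy has two kinds of rounds. An *ordinary round* multiplies the probability of exploration at each state $x$ by $e^{\lambda(x)}$. A *probe* uses a third message to pool an interval of length $\eta$ with states up to $\eta d$ above it. It turns a probability $\varphi(d)$ at the source into a probability of order $d^{1-p}\varphi(d)$ at the far end. With strides $d\approx N^{1/p}\delta(y)$ from state $y$, state $x$ is fully explored after about $N\tau(x)$ rounds.

For the lower bound, we classify each first use of action 2 by how much the report understates $X$. Small errors yield growth at rate at most about $\lambda$, and very large errors are rare. For intermediate errors, the agent's expected loss from exploring rises steeply with her report, while her expected gain varies slowly. The message cannot be tuned to the report, so only about a $d^{1-p}$ fraction of the gain can pay for such exploration. An induction then bounds the probability of exploration near $x$ by roughly $\exp(-\lambda(x)(N\tau(x)-t))$. ∎

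### 4.3 Observable Reports

**Theorem 3.** *In the observable setting, let $N_0=\eta^{-p/(p+1)}$. For all sufficiently small $\eta$ and all $T\ge1$, (1) every policy has regret $\Omega(\min\{T,N_0\})$ against best-responding agents, and (2) some SIC advice policy has regret $O(\min\{T,N_0\})$. In particular, the optimal IC regret is $\Theta(\min\{T,N_0\})$.*

*Proof sketch.* The principal can now tune a probe to the report, which removes the factor $d^{1-p}$. The cost becomes $d^p+1/(\eta d)$, which is balanced at $d=\eta^{-1/(p+1)}$. The lower bound uses the same classification as before, without the intermediate class. ∎

## 5 Discussion and Future Work

On the rewards of CCS, exploration does not require uninformed agents. It does require a principal who accepts being disobeyed, and its cost as the reports become exact is given by Theorem 2.

Our results are limited to two actions, these priors, and reports about the first reward only. We have not determined the leading constant in the observable setting. Both the policies and the lower bounds rely on agents reasoning exactly about very rare events, so approximately Pareto-optimal agents may lead to different rates. It would also be interesting to know whether the gap between observable and private reports can exceed a logarithmic factor for other signals about the first reward.

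## Appendix A. Preliminaries

By convexity of $z^p/p$, for $z,v\ge0$,
$$e^{-v(z+v)^{p-1}}\varphi(z)\le\varphi(z+v)\le e^{-vz^{p-1}}\varphi(z).\tag{2}$$
Integrating in $v$ gives, for $d\ge1$ and $0\le z\le d$,
$$\mathbb P(Z>d)\le Ce^{-d^p/p},\qquad \int_z^{z+1}\varphi\ge c\,d^{1-p}\varphi(z).\tag{3}$$
The definition of $N$ gives
$$\eta N^{1/p}=L/N,\qquad \tfrac{p-1}{p}\log N=\alpha(L+\log L).\tag{4}$$

The first lemma reduces PO lower bounds to best-responding agents. CCS (Proposition 1) use a similar statement under full information.

**Lemma 1.** *In the private setting, every principal policy admits a sequence of PO behavior policies that is best-responding.*

*Proof.* Agent 1 plays 1. Let $\omega_0$ be the PO sequence constructed for the agents before $t$. Agent $t$ plays 2 at $(\sigma,f)$ exactly when $g_t^{\omega_0}\ge0$ and $g_t^\omega>0$ for some PO sequence $\omega$. This is a best response to $\omega_0$.

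When she plays 2, the sequence $\omega$ shows that action 2 is undominated. When she plays 1, either $g_t^{\omega_0}<0$ or no $g_t^\omega$ is positive, so action 1 is undominated. The rule is measurable because each $g_t^\omega(\sigma,\cdot)$ is continuous, which makes $\bigcup_\omega\{g_t^\omega(\sigma,\cdot)>0\}$ open. ∎

Note that $\lambda$ decreases and $\kappa$ increases. Extend $\kappa,\delta,\tau$ by $0$ at $\mu$, and set $\delta(1)=0$. For $v>0$ and $\theta\ge0$, define
$$H(y,v)=\frac{\alpha\kappa(y)}v+\frac{\kappa'(y)v^p}p,\qquad S(\theta,y)=\lambda(y)\,(\tau(y)-\theta)^+,$$
with $S(\theta,y)=0$ for $y\le\mu$. Thus $\tau'(y)=H(y,\delta(y))$.

**Lemma 2.**

1. *The function $\delta^{p+1}$ is Lipschitz on $[\mu,1]$, with derivative at most $p-1$ almost everywhere.*
2. *The function $\tau$ is finite, continuous and strictly increasing on $[\mu,1)$, and $\lambda(y)\tau(y)\to0$ as $y\downarrow\mu$. Also $G\kappa\le1$, and $G\tau$ is bounded.*
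3. *For $\theta\ge0$ and $y'\le y<1$,*
$$(pS(\theta,y))^{\frac{p+1}p}-(pS(\theta,y'))^{\frac{p+1}p}\le(p-1)(y-y').$$

*Proof.* (1) We have $\lambda'(y)=-\mu/(y(y-\mu))$, so
$$(y\lambda(y))'=\log(1-\mu)+\log\Big(1+\frac\mu{y-\mu}\Big)-\frac\mu{y-\mu}<0 .$$
Hence $y\lambda(y)$ decreases from $\infty$ to $0$, and equals $(p+1)\mu$ at a unique point $y_*$. On $[\mu,y_*]$ we have $\delta^{p+1}=(p-1)(y-\mu)$. On $[y_*,1]$ this expression is multiplied by a smooth decreasing factor with values in $[0,1]$. The claim follows.

(2) On $(\mu,y_*)$ we have $(\delta^p/p)'=\alpha/\delta$, so $H(y,\delta(y))=(\kappa\delta^p/p)'$. Therefore
$$\lambda\tau=\delta^p/p\quad\text{on }(\mu,y_*].\tag{5}$$
Since $H(y,\delta(y))$ is positive and continuous on $(\mu,1)$, the first sentence follows.

Next, $\lambda\ge\rho/(1+\rho)$ gives $G(y)\kappa(y)\le G(y)+y-\mu\le1$. As $y\to1$, we have $\kappa=O((1-y)^{-1})$, $\kappa'=O((1-y)^{-2})$ and $\delta=\Theta((1-y)^{1/(p+1)})$. Hence $\tau=O((1-y)^{-1/(p+1)})$, and $G\tau$ is bounded.

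(3) The function $H(y,\cdot)$ decreases up to its global minimizer $v_*$, where
$$v_*^{p+1}=\frac{\alpha\kappa(y)}{\kappa'(y)}=(p-1)(y-\mu)\frac{y\lambda(y)}{(p+1)\mu}.$$
Suppose $S(\theta,y)>0$, and let $v=(pS(\theta,y))^{1/p}$. If $y\ge y_*$, then $\delta(y)=v_*$. If $y<y_*$, then (5) gives $v\le\delta(y)\le v_*$. In both cases $\tau'(y)\le H(y,v)$. Using $\lambda'=-\kappa'\lambda^2$, we get
$$\partial_yS=\lambda\,(\tau'-\kappa'S)\le\alpha/v .$$
So $\partial_y(pS)^{(p+1)/p}=(p+1)v\,\partial_yS\le p-1$ wherever $S>0$. Since $S(\theta,\cdot)$ is continuous and nonnegative, the claim follows. ∎

## Appendix B. Proofs of the Lower Bounds

Throughout this appendix, the principal policy is arbitrary and the agents are best-responding.

### B.1 Progress in One Round

Let $\bar E_t=E_t\cup\{X\le\mu\}$. For a parameter $r\ge1$ and $y\in\mathbb R$, define
$$w_y(x)=e^{-(y-x)^+/(\eta r)},\qquad M_t(y)=\mathbb E\big[w_y(X)\mathbf 1\{\bar E_t\}\big].$$
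Then $\mathbb P(E_t,X\ge y)\le M_t(y)\le1$. The weight $w_y$ is nondecreasing, and $w_y(x')\le e^{|x-x'|/(\eta r)}w_y(x)$.

**Lemma 3.** *Let $t\ge2$, $\gamma>0$, $\mu+2\gamma\le y<1$ and $2\le h\le d$. Put $K=e^{h/r}\,\mathbb Ee^{|Z|/r}$. In the private setting,*
$$M_{t+1}(y)\le\big(1+K\rho(y-\gamma)\big)M_t(y)+\frac{C}{\gamma}h^{1-p}M_t(y-\eta d)+Ce^{-d^p/p}+\Big(1+\frac K\gamma\Big)e^{-\gamma/(\eta r)}.\tag{6}$$
*In the observable setting, (6) holds for $h=d$ with the second term deleted.*

*Proof.* Let $F=E_{t+1}\setminus E_t$. Then $M_{t+1}(y)-M_t(y)=\mathbb E[w_y(X)\mathbf 1\{F,X>\mu\}]$. States $X<y-\gamma$ contribute at most $e^{-\gamma/(\eta r)}$. For the remaining states, $X-\mu\ge y-\gamma-\mu\ge\gamma$. We split their contribution according to $X-f_t$.

**Large errors: $X-f_t>\eta d$.** These contribute at most $Ce^{-d^p/p}$ by (3).

**Small errors: $X-f_t\le\eta h$.** Best responding implies
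$$\mathbb E[w_y(f_t)(R_2-X)\mathbf 1\{a_t=2\}]\ge0.$$
On $F$ we may replace $R_2$ by $\mu$. On $E_t$ we bound $(R_2-X)\mathbf 1\{a_t=2\}$ by $(R_2-X)^+$, which we may replace by $G(X)$. Since $(\mu-x)^+\le G(x)$, we obtain
$$\mathbb E\big[w_y(f_t)(X-\mu)^+\mathbf 1\{F\}\big]\le\mathbb E\big[w_y(f_t)G(X)\mathbf 1\{\bar E_t\}\big].$$
For small errors, $w_y(X)\le e^{h/r}w_y(f_t)$. On the right side, $w_y(f_t)\le e^{|Z_t|/r}w_y(X)$, and $Z_t$ is independent of $(X,\bar E_t)$. The contribution is therefore at most
$$\frac{K\,\mathbb E[w_y(X)G(X)\mathbf 1\{\bar E_t\}]}{y-\gamma-\mu}\le K\rho(y-\gamma)M_t(y)+\frac K\gamma e^{-\gamma/(\eta r)},$$
where we split the expectation at $X=y-\gamma$.

We have not yet used privacy. When $h=d$ no other case remains, which proves the observable statement.

**Intermediate errors: $\eta h<X-f_t\le\eta d$.** Write $w=w_{y-\eta d}$. Here $w_y(X)\le w_y(f_t+\eta d)=w(f_t)$. So the contribution is at most $W/\gamma$, where
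$$W=\mathbb E\big[w(f_t)(X-\mu)^+\mathbf 1\{F,\ X-f_t>\eta h\}\big].$$
For each message $\sigma$, define two measures on $[0,1]$:
$$\begin{aligned}
\nu^+_\sigma(dx)&=\mathbb E\big[\big((R_2-X)^+\mathbf 1\{E_t\}+(\mu-X)^+\mathbf 1\{E_t^c\}\big)\mathbf 1\{\sigma_t=\sigma,X\in dx\}\big],\\
\nu^-_\sigma(dx)&=\mathbb E\big[(X-\mu)^+\mathbf 1\{E_t^c,\ \sigma_t=\sigma,\ X\in dx\}\big].
\end{aligned}$$
Let $B_\sigma^\pm(f)=\int\varphi_\eta(f-x)\,\nu_\sigma^\pm(dx)$. Let $D_\sigma(f)$ be the part of the integral $B^-_\sigma(f)$ over $x>f+\eta h$. Let $A_\sigma$ be the set of reports at which the agent plays 2 after message $\sigma$.

In the private setting, $Z_t$ is independent of $(X,R_2,E_t,\sigma_t)$. Consequently $g_t(\sigma,\cdot)\le B^+_\sigma-B^-_\sigma$, so $B_\sigma^-\le B_\sigma^+$ on $A_\sigma$. The same independence gives
$$W=\sum_\sigma\int_{A_\sigma}w(f)D_\sigma(f)\,df .$$

Partition $\mathbb R$ into intervals $I$ of length $\eta$. Take $f\le f'$ in $A_\sigma\cap I$. Every $x>f+\eta h$ satisfies $(x-f')/\eta\ge h/2$. By (2),
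$$D_\sigma(f)\le e^{-(h/2)^{p-1}(f'-f)/\eta}B_\sigma^-(f')\le e^{-(h/2)^{p-1}(f'-f)/\eta}\sup_IB_\sigma^+ .$$
Let $f'$ tend to $\sup(A_\sigma\cap I)$ and integrate over $f$. This gives
$$\int_{A_\sigma\cap I}D_\sigma\le\eta\,(h/2)^{1-p}\sup_IB_\sigma^+ .$$
For every $x$, since $r\ge1$ and $p>1$,
$$\sum_I\eta\,\sup_{I}w\cdot\sup_{f\in I}\varphi_\eta(f-x)\le w(x)\sum_I\sup_{f\in I}e^{|f-x|/\eta}\cdot\sup_{f\in I}\varphi\Big(\frac{f-x}\eta\Big)\le Cw(x).$$
Summing over $I$ and $\sigma$ yields $W\le Ch^{1-p}\sum_\sigma\int w\,d\nu_\sigma^+$. Finally, $\sum_\sigma\nu_\sigma^+(dx)\le\mathbb P(\bar E_t,X\in dx)$, so $W\le Ch^{1-p}M_t(y-\eta d)$. ∎

### B.2 Lower Bound in Theorem 2

Take $h=N^{1/p}/L^3$ and $r=N^{1/p}/L^2$. By (4), as $\eta\to0$,
$$K\to1,\qquad \frac1{\eta r}=NL,\qquad h^{1-p}=e^{-\alpha L+O(\log L)}.\tag{7}$$

**Lemma 4.** *Fix $\varepsilon\in(0,1)$ and $x_0\in(\mu,1)$, and put $\theta_t=t/((1-\varepsilon)^2N)$. In the private setting, for all sufficiently small $\eta$, every policy satisfies*
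$$M_t(y)\le Q_t(y):=\exp\big(\varepsilon N-(1-\varepsilon)N\,S(\theta_t,y)\big)\qquad\text{for all }t\ge2,\ y\le x_0 .$$

*Proof.* If $S(\theta_t,y)\le\varepsilon$, then $Q_t(y)\ge1$ and there is nothing to prove. By Lemma 2(2), all remaining $y$ lie in a fixed interval $[y_\varepsilon,x_0]$ with $y_\varepsilon>\mu$. On that interval, $S$ is at most a constant $\bar S$.

Since $1+\rho=e^\lambda<e^{\lambda/(1-\varepsilon)}$, compactness gives $\gamma>0$ with $\mu+2\gamma\le y_\varepsilon$ and
$$1+\rho(y-\gamma)+\gamma\le e^{\lambda(y)/(1-\varepsilon)}\qquad\text{on }[y_\varepsilon,x_0].\tag{8}$$
All $o(1)$ terms below are uniform in $t$, $y$ and the policy.

We use induction on $t$. For $t=2$ we have $\bar E_2=\{X\le\mu\}$. Hence $M_2(y)\le e^{-2\gamma NL}\le e^{-N\bar S}\le Q_2(y)$ on $[y_\varepsilon,x_0]$.

Assume the claim for $t$, and suppose $S(\theta_{t+1},y)>\varepsilon$. Then $s:=S(\theta_t,y)>\varepsilon$, and
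$$Q_{t+1}(y)=e^{\lambda(y)/(1-\varepsilon)}Q_t(y).$$
Apply (6) with $d=vN^{1/p}$, where $v=(ps)^{1/p}$. For small $\eta$ we have $d\ge h\ge2$. We show that each of the last three terms of (6) is $o(Q_t(y))$.

By (4), $\eta d=vL/N$. Since $v$ is bounded away from zero, Lemma 2(3) gives
$$S(\theta_t,y-\eta d)\ge\frac1p\Big(v^{p+1}-(p-1)\frac{vL}N\Big)^{\frac p{p+1}}=s-(1+o(1))\frac{\alpha L}N .$$
By the induction hypothesis and (7),
$$h^{1-p}M_t(y-\eta d)\le e^{-(\varepsilon-o(1))\alpha L}\,Q_t(y).$$
For the third term, $e^{-d^p/p}=e^{-Ns}\le e^{-\varepsilon N}Q_t(y)$. The fourth term is $O(e^{-\gamma NL})$, while $Q_t(y)\ge e^{-N\bar S}$.

Thus $M_{t+1}(y)\le(1+\rho(y-\gamma)+o(1))Q_t(y)$. By (8), this is at most $Q_{t+1}(y)$. ∎

To finish, fix $\theta'>0$ and $x\in(\mu,1)$ with $\tau(x)>\theta'$. Choose $\varepsilon$ so small that $(1-\varepsilon)S(\theta'/(1-\varepsilon)^2,x)>2\varepsilon$. For small $\eta$, Lemma 4 with $x_0=x$ gives
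$$\mathbb P(E_t,X\ge x)\le e^{-\varepsilon N}\qquad\text{for all }t\le\theta'N+2.$$
Since $\tau$ is increasing and $x$ was arbitrary,
$$\liminf_{\eta\to0}\ \ell_{\lceil\theta'N\rceil}\ge\int_\mu^1G(x)\mathbf 1\{\tau(x)>\theta'\}\,dx,\tag{9}$$
uniformly over policies.

By Lemma 1 and (1), $\mathrm{Reg}^{\rm PO}_T/N\ge\int_0^{T/N}\ell_{\lceil\theta'N\rceil}\,d\theta'$. Fatou's lemma, (9) and Fubini's theorem give $\liminf\mathrm{Reg}^{\rm PO}_T/N\ge\Gamma(\theta)$ along any choice of policies.

Finally, $\ell_t$ is nonincreasing in $t$. So (9) for one small $\theta'$ gives the bound $\Omega(\min\{T,N\})$ for all $T$. ∎

### B.3 Lower Bound in Theorem 3

Apply the observable form of Lemma 3 with $y=3/4$, $\gamma=1/8$ and $h=d=r=\eta^{-1/(p+1)}$. Then $K$ is bounded and $d^p=1/(\eta r)=N_0$. Hence
$$M_2(3/4)\le e^{-N_0/4},\qquad M_{t+1}(3/4)\le CM_t(3/4)+Ce^{-cN_0}.$$
For a small constant $c'>0$, it follows that $M_{t+1}(3/4)=o(1)$ uniformly over $t\le c'N_0$. For these rounds, $\ell_t\ge\int_{3/4}^1G-o(1)$. Now apply (1). ∎

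## Appendix C. Proofs of the Upper Bounds

### C.1 Ordinary Rounds and Probes

Assume $\eta<\mu$, and let $U_t(x)=\mathbb P(E_t\mid X=x)$. This probability may depend on which undominated actions earlier agents chose. The policy therefore uses a deterministic function $u_t$, computed in advance, and maintains the invariant
$$U_t(x)\ge u_t(x)\quad\text{for all }x\text{ and every sequence of PO policies.}$$
Each strict inequality for $g_t$ below holds under every such sequence. It therefore determines the action of a PO agent.

In round 1 the principal sends 1. In round 2 it sends 2 if $X\le\mu$, and 1 otherwise. Both messages are strictly preferred at every report. We take $u_3=\mathbf 1_{[0,\mu]}$.

**Ordinary rounds.** In an explored state, send 2 if $R_2=1$, and 1 otherwise. In an unexplored state $x$, send 2 with probability $b(x)$, and 1 otherwise. Here
$$b(x)=\min\Big\{1,\frac{\rho(x)u_t(x)}{1-u_t(x)}\Big\}$$
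if $\mu<x<1$ and $u_t(x)<1$, and $b(x)=0$ in all other cases. Then
$$\begin{aligned}
g_t(2,f)&=\int_0^1\big[U_tG-(1-U_t)\,b\,(x-\mu)\big]\varphi_\eta(f-x)\,dx,\\
-g_t(1,f)&=\int_0^1\big[U_t(1-\mu)x+(1-U_t)(1-b)(x-\mu)\big]\varphi_\eta(f-x)\,dx .
\end{aligned}\tag{10}$$
Both brackets are positive on $(0,\mu]$, where $U_t=1$. They are nonnegative for $x>\mu$, because $(1-U_t)b(x-\mu)\le u_tG\le U_tG$. Hence both messages are followed at every report.

For $x>\mu$ we get $U_{t+1}=U_t+(1-U_t)b\ge u_t+(1-u_t)b$. We may therefore set
$$u_{t+1}(x)=\min\{1,e^{\lambda(x)}u_t(x)\}.\tag{11}$$

**Probes.** Let $y\in[\mu,1)$, $d\ge1$ and $J=(y-\eta,y]$. Suppose $u_t\ge\varphi(d)$ on $J$ and $u_t=0$ on $(y,1]$. Note that $\varphi(d)\le\varphi(1)\le1/2$, because $\varphi$ is symmetric and unimodal. Let $k(z)=1/d$ on $(0,d-1]$ and $k(z)=1$ on $(d-1,d]$, so that $\int_0^dk\le2$.

A *probe from $y$ with stride $d$* differs from an ordinary round in two ways. Both use a third message $\star$.

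- If $X\in J$, send $\star$ if $R_2=1$ has been observed, and send 1 otherwise.
- If $X=y+\eta z$ with $0<z\le d$ is unexplored, send $\star$ with probability
$$q(z)=\frac{\varphi(1)G(y)}4\cdot\frac{\varphi(d)}{\varphi(z)}\,k(z)\le1,$$
and send 1 otherwise.

On $J$, the first bracket in (10) becomes zero and the second has $b=0$. On the target states, the first bracket is $U_tG$ and the second has $q$ in place of $b$. So both brackets remain nonnegative, and they are positive on $(0,\mu-\eta)$. Messages 1 and 2 are still followed.

For a report $f\in J$,
$$g_t(\star,f)\ge\varphi(d)G(y)\varphi(1)-\int_0^dq(z)\varphi(z)\,dz\ge\tfrac12\varphi(d)G(y)\varphi(1)>0 .$$
An agent with such a report therefore plays 2 after $\star$. In state $y+\eta z$, the report lies in $J$ with probability $\int_z^{z+1}\varphi$. By (3), for a constant $c_1\in(0,1)$ we may set
$$u_{t+1}(y+\eta z)=c_1G(y)\,d^{1-p}\varphi(d)\,k(z)\qquad(0<z\le d,\ y+\eta z\le1).\tag{12}$$
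On $J$ we set $u_{t+1}=u_t$, and elsewhere we update as in an ordinary round. The invariant holds whatever agents do after $\star$ at other reports.

**Regret.** Let $t^*(x)$ be the first $t$ with $u_t(x)=1$. Suppose the intervals $J$ of different probes are disjoint.

In state $x$, each round before the first use of action 2 costs $G(x)$ in expectation, and the first use costs at most 1. Afterwards the better action is sent and followed, except in at most one probe with $x\in J$. States $x\le\mu$ are explored in round 2. Under every PO sequence, therefore,
$$\text{regret}\le3+\int_\mu^1G(x)\min\{T,t^*(x)\}\,dx.\tag{13}$$

### C.2 Upper Bound in Theorem 2

Fix $\varepsilon\in(0,1)$. In this subsection constants may depend on $\varepsilon$. Let
$$\delta_\varepsilon=(\delta^{p+1}+\varepsilon)^{1/(p+1)},\qquad s_\varepsilon=\frac{\delta_\varepsilon^p}p,\qquad \xi=\frac\alpha{\delta_\varepsilon}-s_\varepsilon'=\frac{p-1-(\delta^{p+1})'}{(p+1)\delta_\varepsilon}.$$
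By Lemma 2(1), $\delta_\varepsilon$ is Lipschitz and bounded away from zero, and $\xi$ is bounded and nonnegative.

**Schedule.** Set $y_0=\mu$, $d_j=N^{1/p}\delta_\varepsilon(y_j)$ and $y_{j+1}=y_j+\eta d_j$. For small $\eta$ we have $d_j\ge1$. Probe $j$ is from $y_j$ with stride $d_j$, and probe 0 takes place in round 3.

If $y_{j+1}\ge1$, all rounds after probe $j$ are ordinary. Otherwise, probe $j+1$ follows after $\lceil\kappa(y_{j+1})\Lambda_j^+\rceil$ ordinary rounds, where
$$\Lambda_j=\log\frac{\varphi(d_{j+1})}{c_1G(y_j)\,d_j^{1-p}\varphi(d_j)} .$$
By (11), (12) and the monotonicity of $\lambda$, these rounds raise $u$ to at least $\varphi(d_{j+1})$ on $(y_{j+1}-\eta,y_{j+1}]$. So every probe meets its requirements, and the source intervals are disjoint. The schedule does not depend on $T$.

**Exploration time.** By (4), $y_{j+1}-y_j=\delta_\varepsilon(y_j)L/N$. Hence there are $O(N/L)$ probes, and
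$$(p-1)\log d_j=\alpha L+O(\log L)=N\int_{y_j}^{y_{j+1}}\frac\alpha{\delta_\varepsilon}+O(\log L).$$
Also $\log(\varphi(d_{j+1})/\varphi(d_j))=-N\int_{y_j}^{y_{j+1}}s_\varepsilon'$. Therefore
$$\Lambda_j^+\le N\int_{y_j}^{y_{j+1}}\xi+O(\log L)+\log\frac1{G(y_j)}.\tag{14}$$

Let $x\in(y_j,y_{j+1}]$ with $x<1$. Immediately after probe $j$, (12) gives
$$-\log u(x)\le Ns_\varepsilon(x)+O(L)+\log\frac1{G(x)}.$$
Every later round, with at most one exception, applies (11) at $x$. Thus
$$t^*(x)\le O(N/L)+\sum_{i<j}\kappa(y_{i+1})\Lambda_i^++\kappa(x)\Big(Ns_\varepsilon(x)+O(L)+\log\frac1{G(x)}\Big).\tag{15}$$
For fixed $x$, the function $\kappa$ is uniformly continuous on $[\mu,x]$. So (14) and (15) give
$$\limsup_{\eta\to0}\frac{t^*(x)}N\le\int_\mu^x\kappa\,\xi+\kappa(x)s_\varepsilon(x)=\int_\mu^xH(y,\delta_\varepsilon(y))\,dy\le\tau(x)+\varepsilon^{\frac p{p+1}}\kappa(x).$$
The equality is integration by parts, using $\kappa(\mu)=0$. The last inequality uses $\delta_\varepsilon\ge\delta$ and $\delta_\varepsilon^p\le\delta^p+\varepsilon^{p/(p+1)}$.

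**Passing to the limit.** In (15), each $\kappa(y_{i+1})$ is at most $\kappa(x)$, and each $\Lambda_i^+$ is at most $CL+\log(1/G(x))$. Since $G\kappa\le1$,
$$G(x)\,t^*(x)\le CN\Big(1+\log\frac1{G(x)}\Big)\qquad\text{for all }x\in(\mu,1).$$
The function $\log(1/G)$ is integrable. With (13), this gives regret $O(N)$ for every $T$, and regret is always at most $T$.

The same bound allows us to apply the reverse Fatou lemma in (13):
$$\limsup_{\eta\to0}\frac{\mathrm{Reg}_T^{\rm PO}}N\le\int_\mu^1G\,\min\big\{\theta,\ \tau+\varepsilon^{\frac p{p+1}}\kappa\big\}\le\Gamma(\theta)+\varepsilon^{\frac p{p+1}}.$$
Letting $\varepsilon\to0$ completes the proof of Theorem 2. ∎

### C.3 Upper Bound in Theorem 3

Keep the ordinary rounds, and modify a probe as follows. Require $u_t\ge\varphi(d+1)$ on $J$. In an unexplored state $x=y+\eta z$, having seen the report $f$, send $\star$ with probability
$$q(z,f)=\frac{\varphi(1)G(y)}4\cdot\frac{\varphi(d+1)}{\varphi((x-f)/\eta)}\,k(z)\,\mathbf 1\{f\in J\}.$$
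This is at most 1, because $0<(x-f)/\eta\le d+1$ for $f\in J$.

For $f\in J$, the computation in C.1 gives $g_t(\star,f)\ge\frac12\varphi(d+1)G(y)\varphi(1)>0$. For $f\notin J$, the message $\star$ is sent only when $R_2=1$, so again $g_t(\star,f)>0$. We may therefore replace $\star$ by 2, which gives a SIC advice policy.

Integrating $q(z,f)\varphi_\eta(f-x)$ over $f$ shows that (12) can be replaced by
$$u_{t+1}(y+\eta z)=\tfrac14\varphi(1)G(y)\,\varphi(d+1)\,k(z).$$
Use the schedule of C.2 with the constant stride $d=\eta^{-1/(p+1)}$ and with $\Lambda_j=\log\big(4/(\varphi(1)G(y_j))\big)$. There are at most $N_0+1$ probes.

Before the probe that reaches $x$, each wait lasts at most $1+\kappa(x)\big(C+\log(1/G(x))\big)$ rounds. Immediately after that probe, $-\log u(x)\le CN_0+\log(1/G(x))$. Using $G\kappa\le1$, we get
$$G(x)\,t^*(x)\le CN_0\Big(1+\log\frac1{G(x)}\Big).$$
By (13), the regret is $O(N_0)$. It is also at most $T$, which completes the proof of Theorem 3. ∎
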